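# Mixing rate of the observed sample for dependent and randomly truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary sequence is left-truncated by i.i.d. variables independent of it. Suppose that the retention probability lies strictly between 0 and 1 with positive probability. We prove that the observed sample then inherits strong mixing and absolute regularity. A mixing rate $k^{-a}$, $a>1$, is kept up to a logarithmic factor. A rate $\exp(-\gamma k^b)$ becomes $\exp(-ck^{b/(1+b)})$, and this order is attained. In particular, geometric mixing is not inherited, and its sharp substitute is $\exp(-c\sqrt k)$. Association is not inherited either. For associated data with geometrically decaying covariances, a Lipschitz truncation law and a retention probability bounded away from zero, bounded Lipschitz functions of the observed sample have covariances $O(\exp(-c\sqrt k))$. This is sharp up to a factor $\sqrt{\log k}$ in the exponent.

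**Keywords:** absolute regularity; association; induced process; random left-truncation (RLT) model; rate of mixing; strong mixing

## 1. Introduction

Let $(X_t,Y_t)$ be a strictly stationary sequence, where $Y_t$ is a real variable of interest with distribution function (df) $F$ and $X_t$ is a vector of $d$ covariates. Let $(T_t)$ be an i.i.d. sequence with df $G$, independent of the first one. In the random left-truncation (RLT) model, $(X_t,Y_t,T_t)$ is recorded when $Y_t\ge T_t$. Otherwise it is lost, and nothing marks its place.

When the original data are i.i.d., so are the recorded ones. This fact underlies the theory of the Lynden-Bell (1971) estimator, developed by Woodroofe (1985), and that of the kernel regression estimator of Ould Saïd and Lemdani (2006).

For strongly mixing data, estimation under truncation has been studied by Liang, Li, and Qi (2009), Ould Saïd and Tatachak (2009) and Liang (2011), among others. For data that are associated in the sense of Esary, Proschan, and Walkup (1967), it has been studied by Guessoum, Sadki, and Tatachak (2012) and Guessoum and Hamrani (2017). Such results rest on covariance and exponential inequalities applied to the *observed* sample. A model for the phenomenon under study, however, describes the sequence *before* truncation.

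Guessoum and Hamrani (2017, Section 2) link the two by the property that a subfamily of an associated family is associated. They then use a geometric covariance bound on the observed sample. That property concerns a fixed set of indices, whereas truncation selects the indices by looking at the data. Two records that are $k$ places apart were at least $k$ places apart originally. But whether they end up exactly $k$ places apart depends on every value between them, so there is no gap to which a mixing inequality applies.

The inheritance results known to us assume that the sampling times are independent of the process. We refer to Charlot and Rachdi (2008) and Brandes, Curato, and Stelzer (2023) for mixing and weak dependence, and to Barsotti, De Castro, Espinasse, and Rochet (2014) for Markov chains. This assumption excludes truncation.

The purpose of this paper is to determine how much weak dependence survives. Suppose that $\mathbb P(0<G(Y_0)<1)>0$. Then strong mixing and absolute regularity are inherited, and their rates transform as follows.

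| Original sequence | Observed sequence |
|---|---|
| finitely dependent | $O(e^{-ck})$ |
| $O(\exp(-\gamma k^b))$, $b>0$ | $O(\exp(-ck^{b/(1+b)}))$, and this order is attained |
| $O(k^{-a})$, $a>1$ | $O(k^{-a}(\log k)^{2a+1})$ |

We also show that a truncated associated sequence need not be associated, and need not keep a geometric covariance decay. When $G$ is Lipschitz and $G(Y_0)$ is bounded away from zero, the bound in the second line does hold for its covariances.

Section 2 sets up the model. Section 3 contains the assumptions and the theorems. The examples showing sharpness are built in Section 4, and the proofs are given in the appendix.

## 2. Model and dependence coefficients

For $t\in\mathbb Z$ put
$$Z_t=(X_t,Y_t),\qquad \delta_t=\mathbb I_{\{T_t\le Y_t\}},\qquad g_t=G(Y_t),\qquad \mu=\mathbb Eg_0>0 .$$
Given $Z=(Z_t)$, the $\delta_t$ are independent Bernoulli variables with parameters $g_t$. An index $t$ is *retained* if $\delta_t=1$. Every sequence considered below is ergodic or has $g_t$ bounded away from zero, so infinitely many indices are retained in both directions.

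Let $\tau_0=0$. For $i\ge1$, let $\tau_i$ be the $i$th retained index after $0$ and $\tau_{-i}$ the $i$th one before $0$. The observed sequence is
$$W_i=(X_i^*,Y_i^*,T_i^*)=(X_{\tau_i},Y_{\tau_i},T_{\tau_i}),\qquad Z_i^*=(X_i^*,Y_i^*).$$
We study it under $\mathbf P=\mathbb P(\cdot\mid\delta_0=1)$, with expectation $\mathbf E$ and covariance $\mathbf{cov}$. Under $\mathbf P$ it is strictly stationary (Kakutani 1943), and its marginal is the usual conditional law of the RLT model.

For a study that starts at a fixed date, conditioning on the last retained index before that date gives
$$\mathbb E\,\Phi(W_1,W_2,\dots)=\mu\,\mathbf E[\tau_1\Phi(W_1,W_2,\dots)].$$
Hence $\mathbf P$-almost sure results apply to such a study as well.

Let $\mathcal F_{\le s}=\sigma(Z_t,\,t\le s)$ and $\mathcal F_{\ge s}=\sigma(Z_t,\,t\ge s)$. The strong mixing coefficient is
$$\alpha(k)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\mathcal F_{\le0},\ E'\in\mathcal F_{\ge k}\}.$$
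The absolute regularity coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. We write $\alpha^*(k)$ and $\beta^*(k)$ for the same coefficients of $(W_i)$ under $\mathbf P$.

The sequence $Z$ is *associated* if any two bounded nondecreasing functions of finitely many of its real coordinates have nonnegative covariance. In that case we put
$$\rho(k)=\sum_{i,j=1}^{d+1}\operatorname{cov}(Z_{0,i},Z_{k,j}).$$
For a function $f$ of real variables, $\operatorname{Lip}(f)$ is the supremum of its Lipschitz constants in the separate variables, and $\|f\|_{\rm Lip}=\|f\|_\infty+\operatorname{Lip}(f)$. Finally, $a_F,b_F$ and $a_G,b_G$ are the endpoints of the supports of $F$ and $G$.

## 3. Assumptions and main results

Each statement specifies which of the following assumptions it uses.

- **(N)** $\mathbb P(0<G(Y_0)<1)>0$.
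- **(M)** $\sum_k\alpha(k)<\infty$.
- **(A)** $Z$ is square integrable and associated, $G$ is Lipschitz, and $G(Y_0)\ge p$ a.s. for some $p>0$.
- **(R)** $\rho(k)=O(\exp(-\gamma k^b))$ for some $\gamma,b>0$.

**Remark 3.1.** Assumption **N** says that the truncation is really random. It holds whenever $a_G<a_F$ and $\mu<1$. Assumptions **A** and **R**, with $b=1$, are the dependence and truncation conditions of Guessoum and Hamrani (2017), placed on the original sequence.

The first theorem shows that **N** is the exact condition for inheritance.

**Theorem 3.1.** *Under **N**, $\alpha(k)\to0$ implies $\alpha^*(k)\to0$, and $\beta(k)\to0$ implies $\beta^*(k)\to0$.*

*Conversely, let $F$ be continuous and let $G$ be such that $0<\mu<1$ and **N** fails. Then there is a stationary sequence with response df $F$ for which $\beta(k)$ decays geometrically while $\alpha^*(k)=1/4$ for every $k$.*

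Our main result is a quantitative version.

**Theorem 3.2.** *Under **N** and **M** there are constants $C$, $m_0$ and $q_0\ge2$ such that*
$$\alpha^*(k)\le C\Big\{e^{-\mu J/(8q)}+\Big(1+\frac Jq\Big)\Lambda\big(\Lambda^{-q}+\alpha(m)\big)\Big\}\tag{1}$$
*for all integers $m\ge m_0$, $J\ge1$, $k\ge4mJ$ and all real $q\ge q_0$, $\Lambda\ge1$. The same inequality holds with $\beta^*,\beta$ in place of $\alpha^*,\alpha$.*

**Corollary 3.3.** *Assume **N**. The following statements hold, and so do their analogues for $\beta$ and $\beta^*$.*

1. *If $\alpha(k)=O(k^{-a})$ with $a>1$, then $\alpha^*(k)=O(k^{-a}(\log k)^{2a+1})$.*
2. *If $\alpha(k)=O(\exp(-\gamma k^b))$ with $\gamma,b>0$, then $\alpha^*(k)=O(\exp(-ck^{b/(1+b)}))$ for some $c>0$.*
3. *If $Z$ is finitely dependent, then $\alpha^*(k)=O(e^{-ck})$ for some $c>0$.*

An associated sequence need not be mixing. What it passes on is a weak dependence inequality of the type introduced by Doukhan and Louhichi (1999).

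**Theorem 3.4.** *Under **N**, **A** and **R** there are $C,c>0$ such that*
$$\big|\mathbf{cov}\big(f(Z^*_{-i},\dots,Z^*_0),\,h(Z_k^*,\dots,Z^*_{k+j})\big)\big|\le C\|f\|_{\rm Lip}\|h\|_{\rm Lip}\exp(-ck^{b/(1+b)})$$
*for all $i,j\ge0$, $k\ge1$ and all bounded Lipschitz functions $f,h$.*

The last theorem shows that the losses are real.

**Theorem 3.5.** *Let $T_t$ be uniform on $[0,1]$. Each of the following occurs for some bounded stationary sequence $Z$ with $d=1$, continuous $F$, $a_G<a_F$ and $b_G<b_F$, satisfying **N**.*

1. *$Z$ is associated and 1-dependent, but $(Y_i^*)$ is not associated.*
2. *For any given $b>0$: $\beta(k)=O(\exp(-k^b))$, but for some $C$ and infinitely many $k$,*
$$\alpha^*(k)\ge\exp(-Ck^{b/(1+b)}).$$
3. *For any given $0<b\le1$: **A** holds and $\rho(k)+\beta(k)=O(\exp(-k^b))$, but for some $C$ and infinitely many $k$,*
$$|\mathbf{cov}(X_0^*,X_k^*)|\ge\exp\big(-C(k\log k)^{b/(1+b)}\big).$$

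**Remark 3.2.** A hypothesis $\alpha^*(k)=O(k^{-a'})$ on the observed sample can now be checked on the original model: under **N**, it follows from $\alpha(k)=O(k^{-a})$ for any $a>\max(a',1)$. A hypothesis of geometric mixing cannot be transferred in this way. This contrasts with sampling at independent renewal times, which preserves geometric mixing.

Parts 1 and 3 of Theorem 3.5 show that association and geometric covariance decay of the observed sample, as used by Guessoum and Hamrani (2017), do not follow from the same properties of the original sequence. They do not contradict the results of that paper when these properties are taken as hypotheses on the observed sample. Theorem 3.4 provides a substitute. Since $\sum_s(s+1)^je^{-c\sqrt s}\le C^{j+1}(j!)^2$, its coefficients meet the summability condition in the exponential inequality of Doukhan and Neumann (2007), with $(j!)^2$ in place of $j!$.

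**Remark 3.3.** The proofs of the first part of Theorem 3.1 and of Theorem 3.2 use only that, given $Z$, the indices are retained independently with probabilities $g(Z_t)$, for a measurable $g$ satisfying the analogue of **N**. They therefore also cover right, double and covariate-dependent truncation with this structure.

## 4. Examples

### 4.1. A nonrandom threshold

Suppose that $F$ is continuous, $G(Y_0)\in\{0,1\}$ a.s. and $0<\mu<1$. Let $F_0$ be the law of $Y_0$ given $G(Y_0)=0$. Let $F_-$ and $F_+$ be the normalised lower and upper halves of its law given $G(Y_0)=1$.

Take a stationary Markov chain $(e_t)$ on $\{-,+\}$ that changes sign with probability $\mu$. Independently given this chain, draw $Y_t$ from $F_0$ if $e_t=e_{t-1}$ and from $F_{e_t}$ otherwise. Put $X_t=0$.

Then $Y_t$ has df $F$. The sequence is geometrically $\beta$-mixing, because $(e_{t-1},e_t)$ is a finite irreducible aperiodic chain. The retained values alternate between the two halves, so $\alpha^*(k)=1/4$. This proves the converse in Theorem 3.1.

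In the remaining examples $T_t$ is uniform on $[0,1]$, the $\zeta_t$ are i.i.d. fair signs, and the $U_t$ are i.i.d. uniform on $[1/4,3/4]$. These three sequences are independent.

### 4.2. Loss of association

Let $X_t=0$ and
$$Y_t=\max\{1+\zeta_t,\ (1+\zeta_{t-1})/2\}+U_t .$$
This sequence is 1-dependent. It is associated, being a nondecreasing function of independent variables. Here $\mu=7/8$ and $\mathbf P(Y_0^*>2)=4/7$.

If $Y_0>2$, then $\zeta_0=1$. The index $1$ is then surely retained, and $Y_1>2$ with probability $1/2$. Hence
$$\mathbf{cov}\big(\mathbb I_{\{Y_0^*>2\}},\mathbb I_{\{Y_1^*>2\}}\big)=\tfrac47\big(\tfrac12-\tfrac47\big)<0,$$
which proves Theorem 3.5(1).

### 4.3. Loss of the mixing rate

The next two examples use a classical device (see Bradley 2007): a parity constraint is invisible as soon as one of its factors is hidden. The number of retained indices carries information on all the factors at once, and so reveals the constraint.

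Fix $b>0$. Choose large odd integers $\ell_n$ with $\ell_{n+1}\ge t_n$, where
$$J_n=\lceil\ell_n^b\rceil,\qquad t_n=J_n\ell_n+1,\qquad \varepsilon_n=\exp(-2(3\ell_n)^b).$$

1. *The response.* Put $Y_t=1+\zeta_t+U_t$.
2. *The windows.* Take independent Bernoulli$(\varepsilon_n)$ labels $\lambda^n_s$. The window $[s,s+t_n]$ is *active at scale $n$* if $\lambda_s^n=1$ and $\lambda_j^n=0$ for $s<j\le s+t_n$. Active windows of the same scale are disjoint.
3. *The parity.* Divide the interior of an active window into $J_n$ consecutive blocks of $\ell_n$ indices. Let $\sigma_i$ be the sign of the sum of the $\zeta_j$ over the $i$th block.
4. *The covariate.* Let the $\xi_t^n$ be independent fair signs, except that $\xi^n_{s+t_n}=\xi^n_s\sigma_1\cdots\sigma_{J_n}$ for each active window. Put $X_t=\sum_{n\ge1}3^{-n}\xi^n_t$, so that $X_t$ determines every $\xi_t^n$.

The appendix shows that this sequence satisfies Theorem 3.5(2).

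### 4.4. Loss of the covariance rate under association

Fix $0<b\le1$. For a large integer $\ell$ put
$$J=\lfloor\ell^b/\log\ell\rfloor,\qquad t_\ell=(J+1)\ell,\qquad\kappa=\exp(-2\ell^b),\qquad\varepsilon\in\{0,\kappa^2\}.$$

1. *A finite vector.* Let $x=(x_0,\dots,x_{J+1})\in\{-1,1\}^{J+2}$ have the following density with respect to the uniform law:
$$\prod_{j=0}^{J}(1+\kappa x_jx_{j+1})+\varepsilon\prod_{j=0}^{J+1}x_j .\tag{2}$$
2. *A layer.* Take independent copies $x^{(s)}$, $s\in\mathbb Z$. The layer with parameters $(\ell,\varepsilon)$ is the stationary sequence
$$\ell^{-2}\Big(x_0^{(t)}+x_{J+1}^{(t-t_\ell)},\ \sum_{j=1}^Jx_j^{(t-j\ell)}\Big),\qquad t\in\mathbb Z .$$
Thus $x_j^{(s)}$ acts at time $s+j\ell$. The two end coordinates act on the covariate and the others on the response.
3. *The sequence.* Let $Z_t$ be $(0,\,1+\zeta_t+U_t)$ plus independent layers with parameters $(\ell_n,\varepsilon_n)$, $n\ge1$, where the $\ell_n$ increase and $\sum1/\ell_n\le1/8$.

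The parameters are chosen in the appendix so that Theorem 3.5(3) holds.

## 5. Conclusion

Under assumption **N**, truncation preserves strong mixing and absolute regularity. It also preserves polynomial mixing exponents larger than one, up to a logarithmic factor in the rate. It can destroy association, and it can turn a geometric rate into $\exp(-c\sqrt k)$, but into nothing slower.

Three questions remain open here: whether a logarithmic factor is needed in Corollary 3.3(1), what the sharp rate is when the mixing coefficients are not summable, and whether the logarithm in Theorem 3.5(3) can be removed.

## Appendix 1. Proofs

The letters $c,C$ denote positive constants that may change from line to line. We first collect the known results that we use.

**Lemma A.1.**

*(a) (See Bradley 2007.) Let $u$ be $\mathcal F_{\le0}$-measurable and $h$ be $\mathcal F_{\ge m}$-measurable. Then $|\operatorname{cov}(u,h)|\le4\alpha(m)\|u\|_\infty\|h\|_\infty$. If $u,h$ take values in $\mathbb R^n$, normed by $\ell^1$ for $u$ and by $\ell^\infty$ for $h$, then $|\mathbb E(u\cdot h)-\mathbb Eu\cdot\mathbb Eh|\le2\beta(m)\|u\|_\infty\|h\|_\infty$.*

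*(b) (Bulinski and Shashkin 2007, Chapter 1, Theorem 5.3.) If $Z$ is square integrable and associated, and $u,h$ as in (a) are real Lipschitz functions of finitely many coordinates, then*
$$|\operatorname{cov}(u,h)|\le\operatorname{Lip}(u)\operatorname{Lip}(h)\,\bar\rho(m),\qquad\bar\rho(m)=\sum_{t\ge m}t\rho(t).$$

*(c) Let $\Sigma_j$ be the partial sums of a bounded centred stationary sequence. If its strong mixing coefficients are summable, then $\mathbb E\max_{j\le n}\Sigma_j^2\le Cn$ (Rio 2017, Theorem 3.1). If it is associated, then $\mathbb E\max_{j\le n}\Sigma_j^2\le2\mathbb E\Sigma_n^2$ (Newman and Wright 1981).*

*(d) (Platonov's bound; see Pitman 1997.) A sum $N$ of independent Bernoulli variables with variance $\sigma^2>0$ has a unimodal law, and for an absolute constant $C$,*
$$\sup_j\Big|\sigma\,\mathbb P(N=j)-(2\pi)^{-1/2}e^{-(j-\mathbb EN)^2/(2\sigma^2)}\Big|\le C/\sigma .$$

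### Reduction to an operator

Let $\theta$ be the shift, $(\theta Z)_t=Z_{t+1}$. For functions of $Z$ put
$$\langle u,h\rangle=\mathbf E(uh)=\mu^{-1}\mathbb E(g_0uh),\qquad\|u\|_r^r=\mathbf E|u|^r .$$
We call $u$ a *past* function if it is $\mathcal F_{\le0}$-measurable, and $h$ a *future* function if it is $\mathcal F_{\ge0}$-measurable.

Let $\phi=(\phi_t)_{t\ge1}$, where $\phi_t$ is a function of $Z_1,\dots,Z_{t-1}$. Define
$$\mathcal K_\phi h=\sum_{t\ge1}g_t\phi_t\,(h\circ\theta^t),\qquad \mathcal K_\phi^\dagger u=\sum_{t\ge1}g_{-t}\,(\phi_tu)\circ\theta^{-t}.$$
By stationarity, $\langle u,\mathcal K_\phi h\rangle=\langle\mathcal K_\phi^\dagger u,h\rangle$. The operator $\mathcal K_\phi$ preserves future functions, and $\mathcal K^\dagger_\phi$ preserves past functions.

The basic example is
$$\phi_t=p_k(t):=\mathbb P\Big(\sum_{0<j<t}\delta_j=k-1\Bigm|Z\Big).$$
It gives the $k$th power of the operator $Qh=\mathbb E[h(\theta^{\tau_1}Z)\mid Z]$, and
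$$Q^kh=\mathbb E[h(\theta^{\tau_k}Z)\mid Z],\qquad Q^{\dagger k}u=\mathbb E[u(\theta^{\tau_{-k}}Z)\mid Z].$$
In particular $Q1=Q^\dagger1=1$, so $Q$ preserves $\mathbf E$.

Let $f$ be a bounded function of $(W_i)_{i\le0}$ and $h$ a bounded function of $(W_i)_{i\ge0}$. Then $A=\mathbf E(f\mid Z)$ is a past function and $B=\mathbf E(h\mid Z)$ is a future function. The $T_t$ are independent given $Z$. Therefore, if $f$ or $h$ is centred,
$$\mathbf{cov}\big(f,\ h((W_{k+i})_{i\ge0})\big)=\langle A,Q^kB\rangle,\qquad k\ge1.\tag{A1}$$
To bound $\alpha^*(k)$ it is enough to bound (A1) uniformly over $|f|,|h|\le1$ before centring.

For $\beta^*(k)$, take for $f$ the vector of indicators of a finite partition of the past, and for $h$ a vector with entries bounded by one. Products are then scalar products, and $|\cdot|$ denotes the norms of Lemma A.1(a). The arguments below hold unchanged for such vectors, with $\beta$ in place of $\alpha$ and with constants independent of the dimension. We write them for $\alpha$ only.

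### Proof of Theorem 3.1

The converse was proved in Section 4.1. The direct part is in the spirit of the zero–two law of Ornstein and Sucheston (1970).

Let $N_j=\delta_1+\dots+\delta_{j-1}$ and $D_j=2\max_n\mathbb P(N_j=n\mid Z)$. By **N** and the ergodic theorem, the conditional variance of $N_j$ tends to infinity a.s. Hence $\mathbb ED_j\to0$ by Lemma A.1(d) and bounded convergence.

Let $|B|\le1$. For $i\ge j$ we have
$$Q^iB=\sum_n\mathbb P(N_j=n\mid Z)\,(Q^{i-n}B)\circ\theta^{j-1}.$$
Using this for $i=j$ and $i=j+1$, together with unimodality, gives $|Q^{j+1}B-Q^jB|\le D_j$. Now fix $\ell$ and condition on the number of retained indices in $[1,\ell]$. For $k>\ell$ this gives
$$|Q^kB-(Q^kB)\circ\theta^\ell|\le\sum_{j=k-\ell}^{k-1}D_j\circ\theta^\ell .$$
Take $A$ centred with $|A|\le2$. Then $\mathbb E(g_0A)=0$, and Lemma A.1(a) yields
$$\mu|\langle A,Q^kB\rangle|\le8\alpha(\ell)+2\sum_{j=k-\ell}^{k-1}\mathbb ED_j .$$
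Let $k\to\infty$ and then $\ell\to\infty$. ∎

### Splitting the operator

In this subsection we assume **N**, together with either **M**, or **A** and **R**. The idea is to subtract from $Q^m$ a jump that ignores the values it passes over. This resembles the splitting of Nummelin (1978). Here, however, the minorisation fails for some values of $Z$, so the remainder is a signed operator.

Let $v=\mathbb E[g_0(1-g_0)]>0$ and $n=m/\mu$. Put
$$\Xi=\frac1{K\sqrt m}\max_{\mathcal I}\Big\{\Big|\sum_{j\in\mathcal I}(g_j-\mu)\Big|+\Big|\sum_{j\in\mathcal I}\big(g_j(1-g_j)-v\big)\Big|\Big\},\qquad\chi=\min(\Xi,1),$$
where $\mathcal I$ runs over the intervals of integers contained in $[m,m+8n]$. Thus $\chi$ is $\mathcal F_{\ge m}$-measurable.

Apply Lemma A.1(c) to $(g_j)$ and $(g_j^2)$. Under **A** and **R**, both sequences are associated, and their covariances are summable by Lemma A.1(b). In either case we get $\mathbb E\Xi\le C/K$, with $C$ independent of $m$ and $K$. We fix $K$ so that
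$$18\,\mathbb E\chi\le\mu/16\quad\text{for all }m.\tag{A2}$$

Let $I$ be the set of integers in $[n,\ n+2K\sqrt m/\mu+1]$, and let $\nu_t=\mathbb I_{\{t\in I\}}/|I|$. Define $M=\mathcal K_\nu$. If $u$ is a past function and $h$ is a future function with $\mathbf Eh=0$, then
$$\langle u,Mh\rangle=\mu^{-1}\sum_{t\in I}\nu_t\operatorname{cov}\big(g_0u,\ (g_0h)\circ\theta^t\big).\tag{A3}$$
Every $t\in I$ is at least $m$, so these are covariances across a true gap.

Given $q_0$, call a realisation of $Z$ *good* if
$$p_m(t)\ge\frac{\nu_t}{q_0}\ \text{ and }\ p_m(t)\circ\theta^{-t}\ge\frac{\nu_t}{q_0}\quad\text{for all }t\in I,$$
and if moreover
$$\sum_t\nu_tg_t\ge\frac\mu2,\qquad\sum_t\nu_tg_{-t}\ge\frac\mu2 .$$
Let $\mathcal B$ be the set of realisations that are not good.

**Lemma A.2.** *There are $q_0\ge2$ and $m_0$ such that, for $m\ge m_0$,*
$$Q^{3m}(\mathrm{Id}+Q^m+M)\mathbb I_{\mathcal B}\le3\chi+\mu/96 .$$

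**Proof.** The left side is at most $3$, so we may assume $\Xi\le1$. Take $m$ large enough that $\max I\le1.5n$.

Let $s$ be an integer in $[m+1.5n,\ m+6.5n]$ and let $t\in I$. The intervals $(s,s+t)$ and $(s-t,s)$ lie in $[m,m+8n]$. Given $Z$, the number of retained indices in either of them has mean within $3K\sqrt m+2$ of $m-1$. For large $m$, its variance lies between $vn/2$ and $2vn$. By Lemma A.1(d), it equals $m-1$ with probability at least $c/\sqrt m$. This is at least $\nu_t/q_0$ for a suitable constant $q_0$.

Since $|I|\ge2K\sqrt m/\mu$, we also have
$$\sum_{t\in I}g_{s\pm t}\ge\mu|I|-K\sqrt m\ge\mu|I|/2 .$$
Hence $\theta^sZ$ is good for every such $s$.

If $\tau_{3m}<m+1.5n$, then $[m,m+1.5n]$ contains at least $2m$ retained indices. The conditional mean of this count is $1.5m+O(\sqrt m)$. If $\tau_{4m}>m+5n$, then $[m,m+5n]$ contains fewer than $4m$ retained indices. The conditional mean of this count is $5m+O(\sqrt m)$. By Chebyshev's inequality, both events have conditional probability $O(1/m)$.

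Outside these two events, the indices $\tau_{3m}$, $\tau_{4m}$ and $\tau_{3m}+t$, $t\in I$, all belong to $[m+1.5n,m+6.5n]$. So the left side is $O(1/m)$ on $\{\Xi\le1\}$. ∎

For $q\ge q_0$ define
$$R=Q^m-M/q,\qquad S=Q^{3m}R,\qquad\text{so that}\qquad Q^{4m}=S+Q^{3m}M/q .\tag{A4}$$

**Lemma A.3.** *Let $m\ge m_0$, $q\ge q_0$ and $1\le r\le q$. For every bounded past function $u$ we have $\|S^\dagger u\|_\infty\le(1+1/q)\|u\|_\infty$ and*
$$\|S^\dagger u\|_r^r\le\Big(1-\frac{\mu r}{8q}\Big)\|u\|_r^r+\frac{18r}{\mu q}\,\big|\operatorname{cov}(g_0|u|^r,\chi)\big| .$$

**Proof.** We have $R=\mathcal K_\phi$ with $\phi_t=p_m(t)-\nu_t/q$. Write $|R|=\mathcal K_{|\phi|}$. Let $w$ equal $w_-=1-\mu/(2q)$ off $\mathcal B$ and $w_+=1+1/q$ on $\mathcal B$.

Off $\mathcal B$, all the $\phi_t$ and $\phi_t\circ\theta^{-t}$ are nonnegative, and the definition of goodness gives $|R|1\le w_-$ and $|R|^\dagger1\le w_-$. Everywhere, $|R|\le Q^m+M/q$. Therefore
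$$|R|1\le w,\qquad|R|^\dagger1\le w .$$
This proves the first assertion.

Hölder's inequality gives $|R^\dagger u|^r\le w^{r-1}|R|^\dagger(|u|^r)$, and Jensen's inequality gives $|Q^{\dagger3m}u|^r\le Q^{\dagger3m}(|u|^r)$. Since $S^\dagger=R^\dagger Q^{\dagger3m}$, it follows that
$$\|S^\dagger u\|_r^r\le\big\langle|u|^r,\ Q^{3m}|R|(w^{r-1})\big\rangle .\tag{A5}$$
For $1\le r\le q$ we have $w_+^{r-1}-w_-^{r-1}\le6r/q$ and $w_-^r\le1-\mu r/(4q)$. Hence
$$|R|(w^{r-1})\le w_-^{r-1}w+\frac{6r}q|R|\mathbb I_{\mathcal B}\le1-\frac{\mu r}{4q}+\frac{6r}q(\mathrm{Id}+Q^m+M)\mathbb I_{\mathcal B}.$$
By Lemma A.2,
$$Q^{3m}|R|(w^{r-1})\le1-\frac rq\Big(\frac{3\mu}{16}-18\chi\Big).$$
Insert this in (A5), and use (A2) together with
$$\langle|u|^r,\chi\rangle=\|u\|_r^r\,\mathbb E\chi+\mu^{-1}\operatorname{cov}(g_0|u|^r,\chi).\qquad∎$$

### Proof of Theorem 3.2

In (A1), take $|A|\le1$, $|B|\le2$ and $\mathbf EB=0$. Put $h_i=Q^{k-4mi}B$ for $0\le i\le J$. These are centred future functions bounded by $2$.

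Define past functions by $u_0=A$ and
$$u_{i+1}=S^\dagger u_i\cdot\min\{1,\ \Lambda/|S^\dagger u_i|\}.$$
Then $|u_i|\le\Lambda$. By (A4),
$$\langle u_i,h_i\rangle=\langle u_{i+1},h_{i+1}\rangle+\langle S^\dagger u_i-u_{i+1},h_{i+1}\rangle+\frac1q\langle Q^{\dagger3m}u_i,Mh_{i+1}\rangle .\tag{A6}$$
By (A3) and Lemma A.1(a), the last term is at most $C\Lambda\alpha(m)/q$ in absolute value.

The covariance in Lemma A.3, for $u=u_i$, is at most $4\Lambda^r\alpha(m)$. Also $|u_{i+1}|\le|S^\dagger u_i|$. Iterating that lemma with $r=1$ and with $r=q$ gives
$$\|u_J\|_1\le e^{-\mu J/(8q)}+C\Lambda\alpha(m),\qquad\|S^\dagger u_i\|_q^q\le1+C\Lambda^q\alpha(m).$$
Since $|S^\dagger u_i|\le\Lambda+\Lambda/q$, Markov's inequality yields
$$\|S^\dagger u_i-u_{i+1}\|_1\le\frac\Lambda q\,\mathbf P(|S^\dagger u_i|>\Lambda)\le\frac\Lambda q\big(\Lambda^{-q}+C\alpha(m)\big).$$
Sum (A6) over $0\le i<J$. Since $\langle u_0,h_0\rangle=\langle A,Q^kB\rangle$ and $|\langle u_J,h_J\rangle|\le2\|u_J\|_1$, we obtain (1). ∎

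### Proof of Corollary 3.3

Assumption **M** holds in all three cases. For large $k$, apply (1) with the following choices.

1. $\Lambda=e$, $q=a\log k$, $J=\lceil8q^2/\mu\rceil$ and $m=\lfloor k/(4J)\rfloor$.
2. $q=q_0$, $m=\lfloor k^{1/(1+b)}\rfloor$, $J=\lfloor m^b/4\rfloor$ and $\Lambda=\exp(\gamma m^b/2)$.
3. $q=q_0$, a fixed $m\ge m_0$ with $\alpha(m)=0$, $J=\lfloor k/(4m)\rfloor$ and $\Lambda\to\infty$. ∎

### Proof of Theorem 3.4

Replace $G$ by $\max(G,p)$ in the definition of $g_t$. This changes nothing a.s., and the functions below are now defined for every value of $Z$. Let $\|f\|_{\rm Lip},\|h\|_{\rm Lip}\le1$, and centre $h$.

Change one real coordinate of $Z_j$ by $x$, and couple the retention variables. Only $\delta_j$ can differ, and it does so with probability at most $\operatorname{Lip}(G)|x|$. It follows that $\|A\|_{\rm Lip},\|B\|_{\rm Lip}\le C$, and that
$$\|Q^ju\|_{\rm Lip}+\|Q^{\dagger j}u\|_{\rm Lip}\le C\|u\|_{\rm Lip}\quad\text{uniformly in }j.$$
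The definitions give directly $\|M^\dagger u\|_{\rm Lip}\le C\|u\|_{\rm Lip}$ and $\|\chi\|_{\rm Lip}\le C$.

Take $q=q_0$, $h_i=Q^{k-4mi}B$ and $u_i=(S^\dagger)^iA$. Then $\|u_i\|_{\rm Lip}\le C^{i+1}$ and $\|h_i\|_{\rm Lip}\le C$. Because $g_t\ge p$, each of these functions is the uniform limit of those obtained by setting its distant coordinates to zero. This operation does not increase Lipschitz constants, so Lemma A.1(b) applies to them.

In (A6) the middle term now vanishes. By (A3), the last term is at most $C^{i+1}\bar\rho(m)$ in absolute value. The covariance in Lemma A.3 with $r=1$ has the same bound. Hence, for $m\ge m_0$ and $k\ge4mJ$,
$$|\langle A,Q^kB\rangle|\le Ce^{-\mu J/(8q_0)}+C^{J}\bar\rho(m).$$
By **R**, $\bar\rho(m)\le C\exp(-\gamma m^b/2)$. Choose $m=\lfloor k^{1/(1+b)}\rfloor$ and $J=\lfloor\eta m^b\rfloor$, with $\eta\in(0,1/4]$ small enough. This gives the result for large $k$, and the other values are covered by enlarging $C$. ∎

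### Proof of Theorem 3.5(2)

We use the sequence of Section 4.3.

*The original sequence.* Fix $j\ge1$. Say that an active window *straddles* if its left end is at most $0$ and its right end is at least $j$.

Given $(\zeta,U,\lambda)$, the signs $\xi_t^n$ with $t\notin(0,j)$ are uniform, subject to one constraint for each active window having both ends outside $(0,j)$. Consider the law obtained by dropping the constraints of the straddling windows. Each remaining constraint involves only variables and labels at times $\le0$, or only at times $\ge j$. So past and future are independent under this modified law.

The probability that a window of some scale with $3\ell_n>j$ straddles is at most
$$\sum_{3\ell_n>j}t_n\varepsilon_n\le e^{-j^b}\sum_nt_ne^{-(3\ell_n)^b}\le Ce^{-j^b}.$$
Condition on labels for which this does not happen. A straddling window must then have $3\ell_n\le j\le t_n$. At most one $n$ satisfies these inequalities, and at most one window of that scale straddles.

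If there is such a window, one of its blocks lies entirely in $(0,j)$. The sign of that block is fair, and it is independent of all the other variables involved. Averaging over it removes the constraint. For these labels, the true and the modified laws therefore coincide. Hence $\beta(j)\le Ce^{-j^b}$.

*The observed sequence.* Fix a large $n$ and omit it from the notation. We have $\mathbf E\xi_0=0$. Put $\Gamma(k)=\mathbf E(\xi_0\xi_{\tau_k})$, so that $\alpha^*(k)\ge|\Gamma(k)|/4$.

Given $(\zeta,U,\lambda)$, the product $\xi_0\xi_s$, $s\ge1$, has mean zero unless $s=t$ and $[0,t]$ is active. The pairs $(\zeta_j,\delta_j)$ are i.i.d. Therefore
$$\sum_{k=1}^{t}\Gamma(k)z^{k-1}=\mu\,\varepsilon(1-\varepsilon)^{t}\big(\mathbb E[\sigma_1z^{N}]\big)^{J},\qquad N=\delta_1+\dots+\delta_\ell .\tag{A7}$$
Take $z=\exp(\mathrm i/\sqrt\ell)$. Let $a=\operatorname{cov}(\zeta_0,\delta_0)>0$ and let $\mathcal N$ be standard normal. By the bivariate central limit theorem, as $\ell\to\infty$,
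$$|\mathbb E[\sigma_1z^N]|\longrightarrow e^{-(\operatorname{var}\delta_0-a^2)/2}\,\mathbb E\sin(a|\mathcal N|).$$
The limit is positive, because the density of $|\mathcal N|$ is strictly decreasing. So (A7) gives an index $k\le t$ with
$$|\Gamma(k)|\ge c\,\varepsilon e^{-CJ}/t\ge\exp(-C\ell^b).$$
Here $\mu=3/4$. For $k\le t/2$, Hoeffding's inequality gives $|\Gamma(k)|\le\mathbb P(\mathrm{Bin}(t-1,3/4)<k)\le e^{-ct}$. Since $t\asymp\ell^{1+b}$, the index just found satisfies $t/2<k\le t$. Thus $\ell^b\le Ck^{b/(1+b)}$, and letting $n\to\infty$ completes the proof. ∎

For the last part we need the following lemma.

**Lemma A.4.** *Let $D=J+2$ be large enough, $0<\kappa\le8^{-D}$ and $0\le\varepsilon\le\kappa^2$. Then (2) is the density of an associated vector. The law of every proper subvector is independent of $\varepsilon$.*

**Proof.** The function (2) is positive and has mean one. Its second term vanishes when any one coordinate is averaged out, which proves the last assertion. For $\varepsilon=0$ the vector is a Markov chain with monotone transitions. It is then a nondecreasing function of independent uniform variables, hence associated.

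It suffices to consider nonconstant indicators $f,h$ of increasing sets. If some coordinate is used by neither of them, their covariance is the same as for $\varepsilon=0$. Suppose therefore that every coordinate is used.

Let $E_0$ denote expectation under the uniform law, and put $\bar f=f-E_0f$ and $\bar h=h-E_0h$. Expanding (2) gives
$$\operatorname{cov}(f,h)=E_0(\bar f\bar h)+\kappa\sum_{j=0}^JE_0(\bar f\bar hx_jx_{j+1})+O(D^2\kappa^2),$$
with an absolute implied constant. If $f$ depends on $x_j$, then $E_0(fx_j)\ge2^{-D}$, and likewise for $h$.

Suppose that $f$ and $h$ both depend on some $x_j$. Conditioning on $x_j$, and using that independent variables are associated, gives
$$E_0(\bar f\bar h)\ge E_0(fx_j)\,E_0(hx_j)\ge4^{-D}.$$
This dominates the other terms, which are $O(D\kappa)$.

Suppose instead that $f$ and $h$ use disjoint sets of coordinates. Then $E_0(\bar f\bar h)=0$. A pair $(j,j+1)$ contained in one of the two sets contributes zero to the sum. A pair meeting both sets contributes at least $4^{-D}$, and there is at least one such pair. So $\operatorname{cov}(f,h)\ge\kappa4^{-D}-CD^2\kappa^2>0$. ∎

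### Proof of Theorem 3.5(3)

We use the sequence of Section 4.4. Lemma A.4 applies to every layer when $\ell_1$ is large.

*The original sequence.* Independent sums and limits preserve association, so $Z$ is associated. The layers change $Y_t$ by at most $1/8$. Hence $g_t=Y_t\in[1/8,7/8]$ if $\zeta_t=-1$, and $g_t=1$ otherwise. In particular **N** and **A** hold.

By independence, $\beta(j)$ is at most the sum, over all copies $x^{(s)}$ of all layers, of the $\beta$-coefficient between the coordinates acting at times $\le0$ and those acting at times $\ge j$. In a given layer, at most $t_\ell$ copies have coordinates on both sides.

For such a copy, the nearest coordinates on the two sides are $i\ge\max(1,j/\ell)$ steps apart. If $i\ge2$, a coordinate is missing and the law is that of the Markov chain. The coefficient is therefore at most
$$\kappa^i+\varepsilon\,\mathbb I_{\{i=1\}}\le2\kappa^i\le2e^{-\ell^b}e^{-j^b},$$
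where the last step uses $b\le1$. Summing over copies and layers gives $\beta(j)\le Ce^{-j^b}$. Since $Z$ is bounded, the same bound holds for $\rho(j)$.

*Adding one layer.* Fix finitely many layers and add one more, with $\ell$ large. Write $t=t_\ell$. For the resulting sequence,
$$\mathbf{cov}(X_0^*,X_k^*)=\mu^{-1}\sum_{s\ge1}\mathbb E[X_0X_s\,g_0g_s\,p_k(s)]-(\mathbf EX_0)^2 .$$
Let $\Delta(k)$ be the change in this covariance when $\varepsilon$ goes from $0$ to $\kappa^2$ in the new layer.

By Lemma A.4, neither $\mu$ nor $\mathbf EX_0$ changes. Expand the product $X_0X_s$. A term can change only if it contains both end coordinates of a single copy from the new layer. This forces $s=t$ and the copy $x^{(0)}$. Hence
$$\Delta(k)=\mu^{-1}\kappa^2\ell^{-4}\,\mathbb E'\Big[x_1^{(0)}\cdots x_J^{(0)}\,g_0g_t\,p_k(t)\Big],\tag{A8}$$
where under $\mathbb E'$ the copy $x^{(0)}$ is uniform and all the other variables keep their laws.

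Now
$$\sum_kp_k(t)z^{k-1}=\prod_{0<j<t}\big(1+g_j(z-1)\big).$$
The variable $x_j^{(0)}$ enters only $g_{j\ell}$, and does so linearly, with coefficient $\ell^{-2}\mathbb I_{\{\zeta_{j\ell}=-1\}}$. Let $E$ be the event that $\zeta_{j\ell}=-1$ for all $1\le j\le J$. Then
$$\sum_{k=1}^t\Delta(k)z^{k-1}=\frac{\kappa^2(z-1)^J}{\mu\,\ell^{2J+4}}\;\mathbb E\Big[g_0g_t\,\mathbb I_E\prod_{0<j<t,\ \ell\nmid j}\big(1+g_j(z-1)\big)\Big].$$
At $z=1+1/t$, the expectation is at least $2^{-J}/64$, while $z^{k-1}\le e$ for $k\le t$. Since $J\log\ell\le\ell^b$, there is a $k\le t$ with
$$|\Delta(k)|\ge\frac{\kappa^2}{64\,e\,t\,\ell^{2J+4}(2t)^J}\ge\exp(-C\ell^b).$$
The constant $C$ does not depend on the earlier layers.

As $g_j\ge1/8$, formula (A8) and Hoeffding's inequality give $|\Delta(k)|\le e^{-ct}$ for $k\le t/16$. So for large $\ell$ the index just found satisfies $k\asymp t\asymp\ell^{1+b}/\log\ell$. For at least one of the two values of $\varepsilon$ we then have
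$$|\mathbf{cov}(X_0^*,X_k^*)|\ge\tfrac12|\Delta(k)|\ge2\exp\big(-C(k\log k)^{b/(1+b)}\big).\tag{A9}$$

*Passing to the limit.* Suppose that the later layers change every $Z_t$ by at most $\eta$, and use the same variables $T_t$ for both sequences. The retention indicators on $[0,\tau_k]$ differ with probability at most $\eta(1+\mathbb E\tau_k)\le\eta(1+8k)$. So the covariance in (A9) changes by at most $Ck\eta$.

We can therefore choose $(\ell_n,\varepsilon_n)$ and lags $k_n\to\infty$ inductively. At step $n$ we obtain (A9) at the lag $k_n$. We then require the later $\ell_i$ to be so large that their total effect on this covariance is at most half of the right side of (A9). The limiting sequence satisfies
$$|\mathbf{cov}(X_0^*,X_{k_n}^*)|\ge\exp\big(-C(k_n\log k_n)^{b/(1+b)}\big)\quad\text{for every }n.\qquad∎$$
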